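# On the order of the statistics that identify a k-term DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ohguro and Maruoka learned monotone k-term DNF from uniform positive examples by setting up to k−1 variables to 0 and measuring the frequency of one more. We ask how many variables must be observed together, and determine the number up to lower order factors. Two distinct monotone k-term DNF are always told apart by the joint distribution of O(log k log log k) variables in their positive examples, and ⌊log k⌋ variables may be needed. When negations are allowed, the number is k^{1/3} up to polylogarithmic factors. Neither bound depends on the total number of variables or on the distance between the formulae. As a consequence, for fixed k, monotone k-term DNF is learnable with one-sided error from O(log k log log k) attributes of each positive example, even in the presence of malicious errors.

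## 1 Introduction

Many algorithms in Valiant's model of learning use their examples only to estimate frequencies. Ohguro and Maruoka [OM] gave such an algorithm for k-term MDNF, the class of monotone DNF with at most k terms, under the uniform distribution on positive examples. It suppresses unwanted terms by requiring one variable of each to be 0, and reads off a surviving term from the frequencies of single variables. The statistics that find a term therefore have order up to k: they involve up to k variables at once.

It is natural to ask whether one variable per term is necessary. Let $d_M(k)$ be the least order of statistics of the positive examples that distinguishes every two functions in k-term MDNF. Let $d(k)$ be the same quantity for k-term DNF. In this paper we prove

$$\lfloor\log k\rfloor\le d_M(k)=O(\log k\log\log k),\qquad \frac{k^{1/3}}{\log^{O(1)}k}\le d(k)=O(k^{1/3}\log^2k).$$

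Thus negations raise the order exponentially. In the monotone case only $4\log 3k$ variables need be set to 0, and the distinguishing statistic retains a $k^{-O(\log\log k)}$ fraction of the distance between the two distributions. We leave the remaining lower order gaps open.

The closest earlier result is that of Chen and Moitra [CM]: a mixture of k subcubes is determined by its moments of order $2\log k$. This covers DNF with disjoint terms, with or without negations. Overlapping terms may require exponentially many subcubes, and then it gives only a bound at least linear in k.

Another approach is Chow's theorem, by which a function sign-represented in degree d is determined by its Fourier coefficients up to degree d (see [A]). For k-term DNF on n variables, this gives order k, or order $O(n^{1/3}\log k)$ by [KS]. It cannot give $o(k)$ for all n, even for monotone formulae [MP]. Feldman [F] showed that degree $\log(k/\varepsilon)$ determines a DNF up to an $O(\varepsilon)$ fraction of the cube, which gives no bound in k alone for exact identification. To our knowledge, no bound $o(k)$ valid for all n was known for either class.

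In the other direction, lower bounds on the sign-representing degree produce indistinguishable distributions, and [BDF+] studies how simple such distributions can be. We need both of them to be exactly uniform on the positive examples of a small DNF. We know of no earlier superlogarithmic lower bound under this requirement.

Several ideas below are borrowed. Fact 2.2 is a form of Chow's argument as used in [F]. Section 3 combines the suppression of [OM] with halving arguments of the kind used in [WY, CM]. Section 4 balances polynomial approximation against the elimination of terms, as in [KS]. Section 5 uses the quadratic substitution of [MP], Tseitin's constraints on expanders [U], packed secret sharing [FY], and the divisibility test familiar from algebraic proof systems. Its notion of encoding is modelled on private circuits [ISW].

Finally, Section 6 turns the monotone bound into a learning algorithm with the guarantees of [OM] on its hypothesis. It works in the restricted focus of attention model of [BD] and tolerates errors in the examples.

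## 2 Preliminaries

Logarithms are to base 2, and $k\ge4$. A formula is identified with its set of positive examples in $\{0,1\}^n$. Targets and their terms are assumed satisfiable, and $Term(f)$ is the set of terms of f. A conjunction C is also regarded as a set of literals, and $|C|$ is their number. For a DNF f, $|f|$ is the number of its positive examples and $D_f$ is the uniform distribution on them.

Let $dist(f,g)$ be the total variation distance between $D_f$ and $D_g$, and put

$$\Delta_d(f,g)=\max_{|C|\le d}|D_f(C)-D_g(C)|.$$

Then $\Delta_d(f,g)=0$ iff every polynomial of degree at most d has the same expectation under both distributions.

**Definition.** The *identification order* of a class is the least d such that, for every n and all f, g in the class, $\Delta_d(f,g)=0$ implies that f and g are the same function. It is written $d_M(k)$ for k-term MDNF and $d(k)$ for k-term DNF.

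For the upper bounds, fix distinct f, g in k-term DNF with $|f|\le|g|$. For an event E put

$$F=\frac{D_f-D_g}{2\,dist(f,g)},\qquad F(E)=\sum_{v\in E}F(v),\qquad \mu(E)=\sum_{v\in E}|F(v)|.$$

Then μ is a probability distribution.

A *piece* is a nonempty set of one of three kinds: t or $t\setminus g$ with $t\in Term(f)$, or $t\setminus f$ with $t\in Term(g)$. There are at most $K=3k$ pieces. The term defining a piece s is written $t_s$, and $\Pr_s$ is the uniform probability on s.

**Fact 2.1** $\mu(E)\le\sum_s\Pr_s[E]$.

**Proof.** With $a=1/|f|-1/|g|$ and $b=1/|g|$,
$$|D_f-D_g|=a1_f+b1_{f\setminus g}+b1_{g\setminus f}.$$
Multiply the indicators of pieces of the first kind by a, and the others by b. Each resulting function is at most $|D_f-D_g|$, so it has mass at most $2\,dist(f,g)$. Their sum is at least $|D_f-D_g|$. □

**Fact 2.2** If $F(C)=0$, then $F(C\wedge t)\ge\mu(C)/(2k)$ for some $t\in Term(f)$.

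**Proof.** F is nonnegative on f and nonpositive elsewhere. Hence $F(C\wedge f)=\mu(C)/2$, and one term carries at least $1/k$ of this. □

**Lemma 2.3** Let s be a piece.

i) If f and g are monotone, every conjunction H of unnegated variables has $\Pr_s[H]\le2^{-|H-t_s|}$.

ii) In general, there is a set $V_s$ of at most $k\lceil\log2k\rceil$ variables with the following property. If C has h literals that are not in $t_s$ and whose variables are not in $V_s$, then $\Pr_s[C]\le2^{1-h}$.

**Proof.** Write $s=t_s\setminus e$, where e is FALSE, f or g.

For i), take a point of s satisfying H and set any subset of $H-t_s$ to 0. The result lies in s, and it determines both the point and the subset.

For ii), substitute into e the values forced by $t_s$. Start with $V_s=\emptyset$. While some remaining term has at least one but fewer than $\lceil\log2k\rceil$ variables outside $V_s$, add them to $V_s$. Each term is used at most once, which gives the size bound.

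Now fix values of $V_s$ that occur in s. Together with $t_s$ they define a subcube. On it, the terms lying inside $V_s$ are false, and each other term holds on at most a $1/(2k)$ fraction. So s fills at least half of the subcube. Each of the h literals either contradicts $t_s$ or involves a free variable of the subcube. Thus C holds on at most a $2^{-h}$ fraction of it. Averaging over the values of $V_s$ proves ii). □

In Section 3 we put $V_s=\emptyset$ and call the unnegated variables outside $t_s$ *loose* for s. In Section 4 the loose literals are those counted in ii).

Let R be a positive integer, and put $\theta=2K2^{-R}$. A piece s is *alive* for C if $C\wedge t_s$ is satisfiable and fewer than R literals of C are loose for s. Adding literals to C never revives a piece.

**Proposition 2.4** In either setting:

i) If $\mu(C)>\theta$, some piece is alive for C.

ii) Every $t\in Term(f)$ has a subconjunction $t'$ with $|t'|\le K(R+\max_s|V_s|)$ and $\mu(t'\wedge\neg t)\le\theta$.

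**Proof.** A piece that is not alive has $\Pr_s[C]\le2^{1-R}$, so i) follows from Fact 2.1.

For ii), for each s put into $t'$ the literals of t whose variables lie in $V_s$. Also put in R literals of t that are loose for s, or all of them if there are fewer than R. In the first case $\Pr_s[t']\le2^{1-R}$. In the second case all literals of $t-t'$ belong to $t_s$, so $t'$ implies t on s. Apply Fact 2.1. □

We use three known results.

**Fact 2.5** [BCWZ] For $0<\gamma\le1/3$, a conjunction of w literals is approximated within γ at every Boolean point by a real polynomial of degree $O(\sqrt{w\log(1/\gamma)})$.

**Fact 2.6** [HLW] There is $\kappa>0$ such that, for every m, some connected graph of degree $O(1)$ with between m and $O(m)$ vertices has at least $\kappa|S|$ edges leaving every set S of at most half its vertices.

**Fact 2.7** [GG, Chapter 10] Over a field, evaluation and interpolation of polynomials of degree less than m at m fixed distinct points have circuits with $m\log^{O(1)}m$ field operations.

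## 3 Identifying k-term MDNF

We first outline the argument. Let f and g be monotone. Write $\langle A,H\rangle$ for the conjunction saying that the variables in A are 0 and those in H are 1.

By Fact 2.2 some term distinguishes f from g, but it may be long. We shorten it while keeping $|F|$ large. If a variable is missing from the terms of many pieces, we keep it, since requiring it to be 1 makes those pieces lighter. If there is no such variable, we set one variable to 0, which suppresses most pieces. The second operation costs a factor about the current length of the conjunction. We therefore shorten in stages, so that it makes the most progress when it costs the most.

Progress is measured by

$$W(A,H)=\sum_{s:\ t_s\cap A=\emptyset}K^{-|H-t_s|/R}.$$

One stage is given in Figure 1. The procedure is used only in the proof.

```
procedure SHORTEN(A, U, λ)
begin
  H := ∅ ;
  while U ≠ ∅ do
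    if some x in U has W(A∪{x}, H) ≥ λ·W(A, H)
      then move x from U to H                          {a move}
    else begin                                         {a split}
      let y_1, ..., y_p be the variables in U ;
      among <A, H> and the <A∪{y_j}, H∪{y_1,...,y_(j-1)}>
        choose a conjunction C maximizing |F(C)| ;
      if C = <A, H> then U := ∅
      else begin A := A∪{y_j} ; U := {y_1,...,y_(j-1)} end
    end ;
  return (A, H) ;
end
```

Figure 1: Procedure SHORTEN

**Lemma 3.1** Let $R\ge\ln K$, $0<\lambda\le1/2$ and $r=2\log K/\log(1/\lambda)$. Suppose that $|U|+1\le m$, $|F(\langle A,U\rangle)|\ge\gamma$ and $\gamma m^{-(r+1)}>\theta$. Then SHORTEN returns $(A',H)$ with

$$|A'|\le|A|+r,\qquad |H|\le4R/\lambda,\qquad |F(\langle A',H\rangle)|\ge\gamma m^{-(r+1)}.$$

**Proof.** The procedure stops because U shrinks at every step. Call $\langle A,H\cup U\rangle$ the current conjunction. Initially $W(A,H)\le K$.

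A move leaves the current conjunction unchanged. Since $W(A\cup\{x\},H)$ is the contribution of the pieces with $x\notin t_s$, a move multiplies W by at most
$$1-\lambda(1-K^{-1/R})\le K^{-\lambda/(2R)}.$$

By the identity
$$y_1\cdots y_p=1-\sum_{j=1}^p(1-y_j)y_1\cdots y_{j-1},$$
a split divides $|F|$ of the current conjunction by at most m. It either ends the procedure by choosing $\langle A,H\rangle$, or enlarges A and multiplies W by less than λ.

As long as at most $r+1$ splits have occurred, the current conjunction has $\mu>\theta$. Some piece is then alive by Proposition 2.4, so $W\ge1/K$. After $\lfloor r\rfloor+1$ enlargements of A we would have $W<K\lambda^r=1/K$, a contradiction. Hence there are at most r enlargements and at most $r+1$ splits. At the end $K^{1-\lambda|H|/(2R)}\ge W\ge1/K$, which bounds $|H|$. □

**Theorem 3.2** For distinct f, g in k-term MDNF there are sets A and H with $|A|\le4\log3k$ and $|H|=O(\log k\log\log k)$ such that

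$$|D_f(\langle A,H\rangle)-D_g(\langle A,H\rangle)|\ge k^{-O(\log\log k)}\,dist(f,g).$$

In particular, $d_M(k)=O(\log k\log\log k)$.

**Proof.** Let $R=\lceil c_0\log K\log\log K\rceil$ for a large constant $c_0$, and let $J=\lceil\log\log K\rceil$. Fact 2.2 with C = TRUE and Proposition 2.4 give a monotone conjunction $t'$ with $|t'|\le KR$ and $F(t')\ge1/(4k)$.

Starting from $(\emptyset,t')$, apply SHORTEN with $\lambda=2^{-2^j}$ for $j=J,J-1,\ldots,0$, each time to the previous output. At stage j we may take
$$r_j=2^{1-j}\log K,\qquad m_j=5R\,2^{2^{j+1}}.$$
The logarithm of the total loss is at most

$$L=\sum_{j=0}^J(r_j+1)\log m_j\le4(J+1)\log K+2^{J+2}+(4\log K+J+1)\log5R.$$

This is $O(\log K(\log\log K+\log c_0))$. For large $c_0$ we thus have $2^{-L}/(4k)>\theta$, so Lemma 3.1 applies at every stage. The final pair satisfies $|A|\le\sum r_j\le4\log K$, $|H|\le8R$ and $|F(\langle A,H\rangle)|\ge2^{-L}/(4k)$. □

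The lower bound is the usual parity example, written with two variables for each bit.

**Proposition 3.3** $d_M(k)\ge\lfloor\log k\rfloor$.

**Proof.** Let $m=\lfloor\log k\rfloor$. Give both f and g the terms $x_iy_i$ for $1\le i\le m$. Of the terms containing exactly one of $x_i,y_i$ for each i, give f those with an even number of y's and g the others. Each formula has $m+2^{m-1}\le k$ terms, and $f-g=\prod_i(x_i-y_i)$.

A conjunction of fewer than m literals misses some pair $x_i,y_i$, so $f-g$ sums to zero over it. Hence $|f|=|g|$ and $\Delta_{m-1}(f,g)=0$. □

## 4 Identifying k-term DNF

With negations, a piece need not become lighter when we impose literals on $V_s$. However, only $O(k\log k)$ variables can lie in $V_s$ for a constant fraction of the pieces. We treat those variables separately.

Put

$$w=\lceil k^{2/3}\log^3k\rceil,\quad R=\lceil c_1k^{1/3}\log k\rceil,\quad d=2\lceil c_2k^{1/3}\log^2k\rceil,\quad \eta=k^{-5}.$$

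We choose $c_1$ large, then $c_2$ large, and then take k large. The last assumption is harmless because $d(k)$ is nondecreasing. Call a conjunction C *good* if $|C|\le d/2$ and $\mu(C)\ge2^{-R/2}$. By Proposition 2.4, a good conjunction has a live piece.

**Lemma 4.1** Suppose that $\Delta_d(f,g)=0$ and C is good. Then some $t\in Term(f)$ has $\mu(C\wedge t)\ge\mu(C)/(2k)$ and contains at least $2w$ literals ℓ with $\mu(C\wedge\neg\ell)\ge\eta\mu(C)$.

**Proof.** Since $F(C)=0$, we may take t from Fact 2.2. Take $t'$ from Proposition 2.4, so that $|t'|\le k^3$. Let U be the conjunction of the literals of $t'$ that satisfy the stated inequality. Then
$$\mu(C\wedge U\wedge\neg t)\le k^3\eta\mu(C)+\theta\le\mu(C)/(4k),$$
and hence $F(C\wedge U)\ge\mu(C)/(4k)$.

If $|U|<2w$, Fact 2.5 gives a polynomial P of degree at most $d/2$ that is within $1/(8k)$ of U. Then $\sum_vF(v)C(v)P(v)\ge\mu(C)/(8k)>0$. This is impossible, since CP has degree at most d. □

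**Theorem 4.2** $d(k)=O(k^{1/3}\log^2k)$.

**Proof.** Suppose that $\Delta_d(f,g)=0$. Starting with C = TRUE, we extend C step by step for as long as it is good.

The steps are grouped into phases. A phase that begins with m live pieces ends as soon as at most $7m/8$ are alive. At its beginning, let Y be the set of literals whose variable lies in $V_s$ for at least $m/4$ live pieces. Then $|Y|\le8k\lceil\log2k\rceil$. Also reset a counter $c(\ell)$ to 0 for every literal, and write $c(t)=\sum_{\ell\in t}c(\ell)$.

In each step take t and $2w$ literals from Lemma 4.1. Among them choose a set U of w literals that is either disjoint from Y or contained in Y. There are three cases.

(a) *U is disjoint from Y, and some $\ell\in U$ belongs to $t_s$ for at least $m/8$ live pieces.* Add $\neg\ell$ to C. Those pieces die, and the phase ends.

(b) *U is disjoint from Y, and there is no such literal.* Each literal of U is then loose for more than $7m/8-m/4-m/8=m/2$ live pieces. Add any $4R$ literals of U to C, which is possible since $w\ge4R$. There are more than $2Rm$ pairs consisting of an added literal and a live piece for which it is loose. Pieces in fewer than R pairs account for at most $Rm$ of them. So at least $m/4$ pieces die, and the phase ends.

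(c) *U is contained in Y.* Consider
$$\Phi=\sum 2^{c(t^*)/w},$$
summed over the $t^*\in Term(f)$ consistent with C. Increase the counters of U by 1, and add $\neg\ell$ to C for some $\ell\in U$ chosen so that Φ does not increase. To see that such an ℓ exists, choose it at random. A term containing a fraction a of U stays consistent with probability at most $1-a$, its summand grows by the factor $2^a$, and $(1-a)2^a\le1$.

We bound the number j of steps (c) in one phase. Throughout the phase $\Phi\le k$. Before each step, U lies in a term consistent with C, so $c(U)\le w\log k$. The step therefore increases $\sum_{\ell\in Y}c(\ell)^2$ by at most $w(2\log k+1)$. By the Cauchy–Schwarz inequality,
$$(jw)^2\le|Y|\cdot jw(2\log k+1).$$
Thus $j=O(k^{1/3}/\log k)$.

There are $O(\log k)$ phases, so there are $O(k^{1/3})$ steps, with a constant independent of $c_1$ and $c_2$. Every step multiplies $\mu(C)$ by at least η. In case (b) this holds because the added literals belong to t. Consequently, after every step,

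$$\mu(C)\ge2^{-O(k^{1/3}\log k)}\ge2^{-R/2},\qquad |C|\le O(k^{1/3})+O(R\log k)\le d/2.$$

So C is always good and the process never stops. This contradicts the bound on the number of steps. □

## 5 Indistinguishable k-term DNF

The idea is as follows. Let τ be the number of ones in a uniform string $u\in\{0,1\}^M$. For $0\le i\le M$, let $z_i$ be a random block with exactly $(\tau-i)^2$ ones. The unique zero block reveals the parity of τ, while statistics of low order do not [MP].

We realize this experiment as the uniform distribution on the solutions of a CNF with about $M^3$ clauses. The CNF must give every u the same number of solutions, and its auxiliary variables must not reveal the parity.

Fix a large integer d. Elements of a prime field GF(q) are written in binary, with $O(\log q)$ clauses excluding invalid strings. The notation Õ hides powers of $\log q$. A Boolean circuit is written with one variable and $O(1)$ clauses per gate, so that its inputs determine these variables.

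**Definition.** Let the bits of x be partitioned into *cells*. A CNF $\Gamma(x,y)$ *encodes* a condition on x with *leakage* c if:

i) An x violating the condition has no satisfying extension y, and all other x have the same positive number of them.

ii) For every set Q of at most d variables of y, there is a set of at most $c|Q|$ cells with the following property. For x satisfying the condition, the distribution of $y_Q$ in a uniform extension of x depends only on those cells.

The conjunction of encodings with leakage c and disjoint auxiliary variables encodes the conjunction of their conditions, again with leakage c. Indeed, their extensions are independent given x.

**Lemma 5.1** Let each of $\varphi_1,\ldots,\varphi_m$ be a constant times a product of at most two bits or field elements stored in cells. The equation $\sum_j\varphi_j=0$ over GF(q) has an encoding with Õ(m) clauses and leakage $O(1)$.

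**Proof.** Place the summands on distinct vertices of the graph of Fact 2.6, and put 0 on the other vertices. Orient the edges and give each a variable in GF(q). At each vertex, a circuit checks that outflow minus inflow equals the summand. Since the graph is connected, this linear system is solvable iff $\sum_j\varphi_j=0$, and the number of solutions then depends only on the graph and q.

Each auxiliary variable is a function of at most two cells and the edges at one vertex. It thus suffices to consider the values on a set $Q'$ of $O(|Q|)$ edges. These values are uniform subject to one condition for each component of the graph with $Q'$ deleted: its net outflow equals the sum of its summands. The condition for a component with more than half the vertices follows from the others. By expansion, the other components have at most $2|Q'|/\kappa$ vertices in total. So only $O(|Q|)$ cells matter. □

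**Lemma 5.2** Let there be one cell for each α in a set $E\subseteq GF(q)$, and let $D\le|E|$ and $\rho+d<q$. For $1\le r\le\rho$, let $a_r(\alpha)\in GF(q)$ be computed from cell α by a circuit of size Õ(1). The condition that every $a_r$ agrees on E with a polynomial of degree less than D has an encoding with $\tilde O(|E|(\rho+d))$ clauses and leakage 1.

**Proof.** Put $a_r=0$ for $\rho<r\le\rho+d$. For each α, introduce the coefficients of a polynomial $G_\alpha$ of degree less than d. A *column circuit* for α computes

$$b_r(\alpha)=a_r(\alpha)+G_\alpha(r)\qquad(1\le r\le\rho+d).$$

A *row circuit* for r interpolates $b_r$ on E and checks that its degree is less than D. Fact 2.7 gives the size bound.

The last d rows pass iff every coefficient of $G_\alpha$ has degree less than D as a function of α. Given this, the other rows pass iff the condition holds. So every valid x has exactly $q^{Dd}$ extensions.

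Given Q, choose a set I of exactly d rows including all those whose row circuits meet Q. For every valid x, the $b_r$ with $r\in I$ are independent uniform polynomials of degree less than D. They determine the variables of their row circuits. Together with cell α they also determine d values of $G_\alpha$, hence $G_\alpha$ itself and the whole column circuit for α. Thus the distribution on Q depends only on the cells of the columns that meet Q. □

**Theorem 5.3** There are distinct DNF f and g with $d^3\log^{O(1)}d$ terms such that $|f|=|g|$ and $\Delta_d(f,g)=0$. Hence $d(k)\ge k^{1/3}/\log^{O(1)}k$.

**Proof.** Let the integer $c\ge1$ bound the leakage in Lemma 5.1. Put $M=2cd+1$ and $N=M^2$, and take a prime q with $5N<q<10N$. Let

$$E=\{N+1,\ldots,5N\},\qquad Z(X)=\prod_{a=1}^N(X-a).$$

For $0\le\tau,i\le M$ and $1\le a\le N$, put $j=(\tau-i)^2$. Let $\omega(\tau,i,a)$ be a if $a\le j$, and $a-j$ otherwise. Then

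$$\binom Nj\prod_{a=1}^N\omega(\tau,i,a)=N!.\tag{5-1}$$

There is a system of Õ(1) polynomials $\Psi_e(\tau,i,a,y)$ of degree at most 2 over GF(q), with $y\in GF(q)^\sigma$ and $\sigma=\tilde O(1)$, that has exactly $\omega(\tau,i,a)$ common zeros y for each triple in this range. To construct it, let y list the binary digits of τ, i, a and of an integer r, together with the gate values of a circuit testing $1\le r\le\omega(\tau,i,a)$. Use b digits for each number, where $N<2^b\le2N<q$. Equations of degree at most 2 say that the digits are Boolean and represent τ, i, a, that the gates are correct, and that the circuit accepts. Each admissible r gives exactly one y.

The cells are the following:

- single bits $u_1,\ldots,u_M$;
- single bits $z_{i,a}$, for $0\le i\le M$ and $1\le a\le N$;
- for each $\alpha\in E$, a *field cell* holding $T(\alpha)\in GF(q)$ and $Y_0(\alpha),\ldots,Y_M(\alpha)\in GF(q)^\sigma$.

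Write $\tau=u_1+\cdots+u_M$. We impose four conditions, where degrees refer to functions of $\alpha\in E$.

(A) $\sum_a z_{i,a}=(\tau-i)^2$ for every i.

(B) $(T(\alpha)-\tau)/Z(\alpha)$ has degree less than M.

(C) Every component of every $Y_i$ has degree less than $2N$.

(D) Every $\Psi_e(T(\alpha),i,\alpha,Y_i(\alpha))/Z(\alpha)$ has degree less than $3N$.

Condition (A) consists of $M+1$ equations with $O(M^2)$ summands each. They may be read in GF(q), since both sides lie between 0 and N. Condition (B) consists of fewer than $4N$ linear equations, each expressing one value through M fixed values and having $O(M)$ summands. Encode these by Lemma 5.1. Encode (C) and (D) by Lemma 5.2 with $\rho=\tilde O(M)$. The result is a CNF Γ with $\tilde O(M^3)$ clauses and leakage c.

We next count the valid cell contents for a fixed u. By (B), $T=\tau+ZT'$ with $T'$ an arbitrary polynomial of degree less than M. In particular $T(a)=\tau$ for $1\le a\le N$. Under (B) and (C), the polynomial $\Psi_e(T(X),i,X,Y_i(X))$ has degree less than $4N=|E|$. So (D) says exactly that Z divides it. Equivalently, $Y_i(a)$ is a zero of the system at $(\tau,i,a)$ for every $1\le a\le N$.

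Once these zeros are chosen, each component of $Y_i$ is its interpolant on $\{1,\ldots,N\}$ plus Z times an arbitrary polynomial of degree less than N. By (5-1), the number of valid contents is
$$q^M(N!\,q^{N\sigma})^{M+1},$$
whatever u is. A uniform solution of Γ therefore has three properties.

1. The string u is uniform.
2. Given u, the blocks $z_i$ are independent, and each is uniform among the strings with $(\tau-i)^2$ ones.
3. Given u and z, any M field cells are jointly uniform. This follows from the arbitrary polynomials above, since Z has no zero in E.

Let C be a conjunction of at most d literals on the variables of Γ. Its probability given all cells depends on at most $cd\le M$ of them. By property 3, $\Pr[C\mid u,z]$ is a function of at most $cd$ bits. It is thus a multilinear real polynomial of degree at most $cd$.

By property 2, a product of h distinct bits of block i has conditional expectation

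$$\prod_{l=0}^{h-1}\frac{(\tau-i)^2-l}{N-l},$$

which has degree at most $2h$ in u. Hence $\Pr[C\mid u]$ has degree at most $2cd<M$. By property 1 it is orthogonal to the parity of u, so

$$\sum_v\Gamma(v)(-1)^{\tau}C(v)=0.\tag{5-2}$$

Finally, let $t_i=\bigwedge_a\neg z_{i,a}$, and define

$$f=\neg\Gamma\vee\bigvee_{i\text{ even}}t_i,\qquad g=\neg\Gamma\vee\bigvee_{i\text{ odd}}t_i.$$

Both are DNF with $\tilde O(M^3)$ terms. On a solution of Γ, $t_i$ holds iff $i=\tau$. Therefore $f-g=(-1)^\tau\Gamma$, which is not identically zero. Equation (5-2) with C = TRUE gives $|f|=|g|$. For general C it then gives $\Delta_d(f,g)=0$. □

The pairs in Proposition 3.3 and Theorem 5.3 have $|f|=|g|$, so they also share their Fourier coefficients of low degree. Conversely, equal Fourier coefficients up to degree d imply $\Delta_d=0$. All four bounds thus hold for identification by Fourier coefficients within the two classes as well.

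## 6 Learning k-term MDNF from few attributes in the presence of errors

A learner has *focus d* if, before each call for a positive example, it names at most d attributes and sees only those [BD]. With *malicious error rate β*, each answer is independently replaced, with probability β, by one of an adversary's choice.

As in [OM], k is fixed and the learner must run in time polynomial in $n,1/\varepsilon,1/\delta$. With probability at least $1-\delta$ it must output g in k-term MDNF with $g\subseteq f$ and $D_f(\neg g)<\varepsilon$.

Theorem 3.2 lets us check a hypothesis. To generate candidates, we use a form of the halving argument [L].

**Lemma 6.1** Let f be in k-term MDNF, let $h\ne f$ be a disjunction of some of its terms, and let ν be uniform on $f\setminus h$. There are a term $t\in Term(f)-Term(h)$ and a conjunction C with $|C|\le4\log k$ and $\nu(C)\ge k^{-5}$ such that

$$\nu(\neg x\mid C)<0.3\ \text{ for }x\in t,\qquad \nu(\neg x\mid C)>0.4\ \text{ for }x\notin t.$$

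**Proof.** Take t with $\nu(t)\ge1/k$, and start with C = TRUE.

If some $x\in t$ violates its inequality, add x to C. This preserves $\nu(t\wedge C)$ and multiplies $\nu(C)$ by at most 0.7.

If some $x\notin t$ violates its inequality, add $\neg x$. This multiplies $\nu(C)$ by at most 0.4. It retains at least half of $\nu(t\wedge C)$, because the unnegated literals of C lie in t, so that setting x to 0 maps $(t\wedge C)\setminus h$ into itself.

Each step multiplies $\nu(t\mid C)$ by at least $5/4$. Hence there are at most $4\log k$ steps, and at the end $\nu(C)\ge2^{-4\log k}/k$. □

**Theorem 6.2** There is $c_k>0$ such that k-term MDNF is learnable with focus $O(\log k\log\log k)$ at malicious error rate $c_k\varepsilon$. It is not learnable with focus less than $\lfloor\log k\rfloor$, even without errors.

**Proof.** By Theorem 3.2, choose $d=O(\log k\log\log k)$ and $\Lambda\ge1$, depending only on k, such that $d\ge4\log k+1$ and $dist\le\Lambda\Delta_d$ on the class. Put

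$$\varepsilon'=\frac{\varepsilon}{8k2^k\Lambda},\qquad \xi=\frac{\varepsilon'}{100k^5},$$

and let $\beta\le\xi/2$. By Hoeffding's inequality, polynomially many calls give, with probability at least $1-\delta$, estimates $P(C)$ within ξ of $D_f(C)$ for all $|C|\le d$. Assume that this happens.

Start with a list containing only FALSE, and repeat the following k times. For each h in the list, each multiple $p\in[0,1]$ of ξ, and each C with $|C|\le4\log k$, add $h\vee t$ to the list, where

$$t=\{x: m(C\wedge\neg x)<0.35\,m(C)\},\qquad m(E)=P(E)-pD_h(E).$$

Here $D_h(E)$ is computed by inclusion and exclusion, and is taken to be 0 for h = FALSE. For fixed k this takes polynomial time.

Suppose that h consists of terms of f and $D_f(\neg h)\ge\varepsilon'$. For p within ξ of $D_f(h)$, the value $m(E)$ is within $2\xi$ of $D_f(E\setminus h)$. The conjunction of Lemma 6.1 has $D_f(C\setminus h)\ge100\xi$. The test defining t thus has margin at least $5\xi$ and error at most $2.7\xi$, and it produces a new term of f. Consequently the final list contains some h with $dist(f,h)<\varepsilon'$.

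Choose any satisfiable g in the list with $|D_g(C)-P(C)|\le\varepsilon'+\xi$ for all $|C|\le d$. The formula h shows that one exists. Then $\Delta_d(f,g)\le2\varepsilon'$, so $dist(f,g)\le\varepsilon/(4k2^k)$.

Delete from g every term t with $D_g(t)<\varepsilon/(2k)$, and output the rest. The output misses at most $\varepsilon/2+dist(f,g)<\varepsilon$ of $D_f$. If a retained term t did not imply f, every term of f would have a variable outside t. Setting one such variable in each term to 0 would give
$$D_g(\neg f)\ge2^{-k}\varepsilon/(2k)>dist(f,g),$$
which is impossible. So the error is one-sided.

For the second claim, a learner with focus less than $\lfloor\log k\rfloor$ has the same output distribution on the two targets of Proposition 3.3. For $\delta<1/2$, some output must then be correct for both. It lies in $f\cap g$, so it misses at least $D_f(f\setminus g)>0$. This fails for small ε. □

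## References

[A] M. Anthony, "How many Fourier levels determine a random Boolean function?", arXiv:2612.47375.

[BCWZ] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, "Bounds for small-error and zero-error quantum algorithms", *Proc. 40th FOCS*, 1999.

[BD] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention", *J. Comput. System Sci.*, 56, 1998.

[BDF+] A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan and A. Srinivasan, "Bounded indistinguishability for simple sources", *Proc. ITCS*, 2022.

[CM] S. Chen and A. Moitra, "Beyond the low-degree algorithm: mixtures of subcubes and their applications", *Proc. 51st STOC*, 2019.

[F] V. Feldman, "Learning DNF expressions from Fourier spectrum", *Proc. COLT*, 2012.

[FY] M. Franklin and M. Yung, "Communication complexity of secure computation", *Proc. 24th STOC*, 1992.

[GG] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, Cambridge University Press, 1999.

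[HLW] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications", *Bull. Amer. Math. Soc.*, 43, 2006.

[ISW] Y. Ishai, A. Sahai and D. Wagner, "Private circuits: securing hardware against probing attacks", *Proc. CRYPTO*, 2003.

[KS] A. Klivans and R. Servedio, "Learning DNF in time $2^{\tilde O(n^{1/3})}$", *J. Comput. System Sci.*, 68, 2004.

[L] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, 1988.

[MP] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[OM] T. Ohguro and A. Maruoka, "A learning algorithm for monotone k-term DNF", *RIMS Kôkyûroku*, 731, 1990, pp.84–96.

[U] A. Urquhart, "Hard examples for resolution", *J. ACM*, 34, 1987.

[WY] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification", *Proc. 53rd FOCS*, 2012.
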